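# How many shots is a state worth? A cube-root law for fidelity-kernel regression with collective measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on quantum data is limited by the number $n$ of labelled training states and by the number $N$ of copies of each. We determine how these resources combine for the best possible learner. The states are unknown and drawn from an arbitrary ensemble. The target is an unknown observable of Hilbert–Schmidt norm at most one, which is the hypothesis class of the fidelity kernel. The learner may measure training and test copies jointly.

For $N\ge2$ and dimension $d\ge6$, we find the minimax mean-squared error up to universal constants, as a function of $n$, $N$, $d$, the label noise, and the number $M$ of copies per test state. With exact labels and $d\ge n$, it is of order
$$1/M+1/n+(nN^2)^{-1/3}.$$
Two copies per training state therefore suffice for dimension-independent learning. The cube-root term is absent when the states commute. For a single test state and bounded labels, the optimal rate is reached by a polynomial-size circuit that acts on the data only through controlled swaps. A nonconstructive measurement reaches the same rate for any number of test states.

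## I. Introduction

Quantum extreme learning machines (QELMs) and fidelity-kernel methods predict a property of a quantum state through a model that is linear in the state. Their features are expectation values and must be inferred from finitely many copies. An experiment thus has to divide its effort between new training states and further copies of existing ones.

Lo Monaco *et al.* [1] analyzed this choice for a QELM trained by the pseudoinverse. At fixed dimension and for well-conditioned data, they found an error $b^2/N^2+V/(nN)$, whose first term survives as $n\to\infty$. They also found that noisy labels can make the error grow with $N$. They left open the treatment of fidelity kernels and the comparison with other training rules. Romancino *et al.* [2] later removed the bias floor, using classical descriptions of the training states and of the target.

These results concern particular estimators. They leave open what quantum mechanics allows when the states and the observable are both unknown, and when the dimension is far larger than the number of available copies. We answer this question for the unit ball of the fidelity kernel. Our upper and lower bounds match in all five parameters, with no logarithmic gaps and no conditioning assumptions.

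The resources $n,N,M$, and learners that process training and test copies together, were set out by Banchi *et al.* [3]. Other work treats the learnability of measurements [4], sampling noise in fixed devices [5], and the cost of training or evaluating kernel models [6,7]. Estimating a full Gram matrix entry by entry takes at least $n-1$ copies of each state, so it does not reach the regime of small $N$. The classical analogue of our problem is two-stage distribution regression [8]. To our knowledge, the dimension-independent minimax tradeoff between $n$ and $N$ for quantum states was not known.

Our learner starts from a classical idea: two independent noisy copies of an input give an unbiased gradient [9]. Its analysis follows the outline used for averaged stochastic gradient descent [10]. Three further ingredients are needed.

1. We run gradient descent on *unmeasured* feature operators. Their noncommutativity removes a term that would otherwise grow with $d$.
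2. We measure the resulting predictor through a Hamiltonian made of swaps.
3. We prove optimality by showing that a change of the hidden observable can be imitated by a very small displacement of the training states.

Section II defines the problem and Sec. III states the resource law. Section IV describes the learner. Section V compares the law with those for commuting data and classical readouts, and Sec. VI concludes. Proofs are in the Supplemental Materials.

## II. Quantum linear regression from finitely many copies

An *instance* is a probability law for a pair $(\rho,y)$, where $\rho$ is a state on $\mathbb C^d$ and $y\in\mathbb R$, such that
$$
\mathbb E[y\mid\rho]=\operatorname{tr}(\mathcal O\rho),\qquad \operatorname{Var}(y\mid\rho)\le\gamma^2,\qquad \operatorname{tr}\mathcal O^2\le1 \tag{1}
$$
for some Hermitian $\mathcal O$. The functions $\rho\mapsto\operatorname{tr}(\mathcal O\rho)$ form the unit ball of the kernel $\operatorname{tr}(\rho\rho')$. They include the rank-one targets used as benchmarks in [1].

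The learner knows $\gamma$. For $n$ independent pairs $(\rho_t,y_t)$, it receives $y_t$ and $\rho_t^{\otimes N}$. It also receives $M$ copies of each of $Q$ independent, unlabelled test states $\sigma_q$ from the same ensemble. It performs any measurement, which may depend on the labels, and returns estimates $\hat o_q$. The minimax error is
$$
R_Q=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \frac1Q\sum_{q=1}^Q\mathbb E\big(\hat o_q-\operatorname{tr}(\mathcal O\sigma_q)\big)^2 .
$$
QELMs, classical shadows and swap-test kernel methods are all admissible learners. Access to circuits preparing the states is not assumed.

We write $f\asymp g$ when $f/g$ lies between two positive universal constants.

## III. The resource law

Label noise and shot noise combine into the effective variance
$$s^2=\gamma^2+1/N .$$
Define
$$
\Phi=\frac1M+\frac1n+\min\left\{\frac{d^2s^2}{n},\ \frac{s}{\sqrt n}\right\}+\min\left\{\Big(\frac{d\,s^2}{nN}\Big)^{1/2},\ \Big(\frac{s^2}{nN}\Big)^{1/3}\right\}. \tag{2}
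$$

**Theorem 1.** *For all $d\ge6$, $N\ge2$, $n,M,Q\ge1$ and $\gamma\ge0$,*
$$R_Q\asymp\min\{1,\Phi\}.$$
*The upper bound holds in every dimension. The lower bound holds even for pure states whose ensemble is known to the learner.*

*Large dimension —* When $d\ge n$, the first entry of each minimum can be dropped at the cost of a constant factor in $\Phi$. Thus
$$
R_Q\asymp\min\left\{1,\ \frac1M+\frac1n+\frac s{\sqrt n}+\Big(\frac{s^2}{nN}\Big)^{1/3}\right\}. \tag{3}
$$
For exact labels, $s/\sqrt n$ is a weighted geometric mean of the terms on either side of it. The law then reduces to
$$
R_Q\asymp \frac1M+\frac1n+\frac1{(nN^2)^{1/3}} .
$$
At fixed $N\ge2$, the training contribution vanishes as $n\to\infty$, uniformly in $d$. Recovering the rate $1/n$ of exactly known features requires $N$ of order $n$. No term of (2) increases with $N$, even when labels are noisy.

*Allocation of the budget —* Let $\varepsilon$ be sufficiently small, and let $M$ be at least a sufficiently large multiple of $1/\varepsilon$. By (3), the number of training states necessary and sufficient for error $\varepsilon$ in all dimensions is
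$$
n\asymp\frac1\varepsilon\Big(1+\frac1{N\varepsilon}\Big)\Big(1+\frac{\gamma^2+1/N}{\varepsilon}\Big).
$$
Up to constants, the total number of copies $nN$ is minimized by $N\asymp1/\varepsilon$, where it equals $\varepsilon^{-2}+\gamma^2\varepsilon^{-3}$. With exact labels, taking $N=2$ raises the total from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

## IV. Gradient descent without intermediate measurements

Fix a Hermitian orthonormal operator basis $(\mathcal P_\alpha)_{\alpha=1}^{d^2}$. Let $x=x(\rho)$ and $w$ be the real coordinate vectors of $\rho$ and $\mathcal O$, so that $|x|,|w|\le1$. Set
$$
\Sigma=\mathbb E[xx^T],\qquad G(\rho)_{\alpha\beta}=\operatorname{tr}(\rho\,\mathcal P_\alpha\mathcal P_\beta).
$$

Take two disjoint groups of $m=\lfloor N/2\rfloor$ copies of each $\rho_t$. Let $a_{t,\alpha}$ be the operator $\mathcal P_\alpha$ averaged over the first group, and $b_{t,\alpha}$ its average over the second. Let $c_\alpha$ be its average over the $M$ copies of a test state $\sigma$. For a step size $\eta$, define vectors of operators by $W_0=0$ and
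$$
r_t=a_t\cdot W_{t-1}-y_t,\qquad W_t=W_{t-1}-\eta\,b_t\,r_t . \tag{4}
$$
The predictor is the observable
$$
X=c\cdot\overline W,\qquad \overline W=\frac1n\sum_{t=0}^{n-1}W_t .
$$
The factors in each product act on different registers, so all these operators are Hermitian. Nothing is measured during (4). The recursion only defines the observable to be measured at the end.

**Proposition 2.** *Let $N\ge2$, $0<\lambda\le1$, $\eta=1/(n\lambda)$ and $\nu\ge\max\{\gamma^2,1/m\}$. Put $F=I-(I-\eta\Sigma)^n$. Suppose that $1\le k\le D$ satisfy $\operatorname{tr}F\le D$ and $\operatorname{tr}(FG(\rho))\le k$ for all states $\rho$, and that*
$$
n\ge80\max\Big\{\frac1\lambda,\ \frac{D\nu}{\lambda},\ \frac{k\nu}{m\lambda^2}\Big\}. \tag{5}
$$
*Then measuring $X$ estimates $\operatorname{tr}(\mathcal O\sigma)$ with mean-squared error at most $2\lambda+10/M$. The values $D=\min\{d^2,1/\lambda\}$ and $k=\min\{d,1/\lambda\}$ always satisfy the trace conditions.*

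Here $D$ counts the feature directions being learned, and $k$ bounds the total shot noise in them.

*Why the dimension disappears —* Noise enters $W_t$ through $b_t$, with a second-moment matrix $G(\rho)$ of trace $d$. A later step reads this noise through $G(\rho')^T$. The pairing of the two is the expectation of a squared swap:
$$
\operatorname{tr}\big(G(\rho')^TG(\rho)\big)=\operatorname{tr}\big[(\rho'\otimes\rho)\,\mathrm{SWAP}^2\big]=1. \tag{6}
$$
The imaginary parts of the matrices, which record commutators, are essential. Pairing only the real parts would give $(1+d\operatorname{tr}\rho\rho')/2$.

*Efficient implementation —* The operator $X$ is a sum of exponentially many products of swaps. It can, however, be written as a Schur complement of a Hamiltonian with polynomially many terms. Measuring that Hamiltonian is enough.

**Theorem 3.** *For $Q=1$, $N\ge2$ and every $d$, error $O(\min\{1,\Phi\})$ is attained by a circuit with*
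$$\operatorname{poly}(n,N,M,1+\max_t|y_t|)\cdot\log(2d)$$
*gates. The circuit acts on the data registers only through controlled swaps.*

## V. The cube root is a quantum effect

Call an instance *commuting* if all its states are diagonal in one basis. The learner need not know this basis.

**Theorem 4.** *For $N\ge2$, the minimax error over commuting instances, maximized over $d$, is $\asymp\min\{1,\ 1/M+1/n+s/\sqrt n\}$.*

With exact labels and $N=2$, the training contribution is therefore $n^{-1/2}$ for commuting data and $n^{-1/3}$ in general. The difference lies in $k$. The total variance of one classical sample is at most one, however many directions are learned. A quantum state can carry noise of order one in each of $1/\lambda$ relevant directions. The last condition in (5) then scales as $\lambda^{-3}$ instead of $\lambda^{-2}$.

*Classical readouts —* A QELM turns its training data into a POVM with real outcome weights, and predicts by averaging the weights of $M$ test outcomes. Call any such procedure a *readout learner*, allowing it arbitrary collective measurements during training. Such learners cannot attain (3) uniformly in $d$.

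**Proposition 5.** *If $d>1+4(nN+1)(M+4)$, every readout learner has error greater than $1/16$ on some instance with pure states and exact labels.*

This obstruction is in the spirit of the lower bounds for distributed inner-product estimation [11].

## VI. Conclusions and perspectives

For Hilbert–Schmidt-bounded targets, with $N\ge2$ and $d\ge6$, Eq. (2) gives the optimal exchange between training states, copies and label noise. Finite training statistics impose no error floor. They do slow learning down, and in large dimension they slow it more for quantum data than for classical data.

The rates are worst-case, so well-conditioned ensembles such as those of [1] can be easier. We have not treated $N=1$, and our measurement for many test states is nonconstructive. Making it efficient is a natural next problem. So is finding the optimal law when the learner has only a small quantum memory.

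---

# Supplemental Materials

## SM1. Preliminaries

For an operator $Z$ that may depend on the classical draws, $\mathbb E Z$ is its quantum expectation averaged over those draws. For a vector $Z$ of Hermitian operators, set
$$C(Z)_{\alpha\beta}=\mathbb E[Z_\alpha Z_\beta].$$
For complex $u$ we have $u^\dagger C(Z)u=\mathbb E[(u\cdot Z)^\dagger(u\cdot Z)]$, which is the square of a seminorm of $Z$. Hence $C(Z)\ge0$, the map $C$ is convex, and $C(Z+Z')\le2C(Z)+2C(Z')$. All matrix inequalities are between complex Hermitian matrices.

**Lemma 6.** *For all states, $0\le G(\rho)\le I$, $\operatorname{tr}G(\rho)=d$, and (6) holds.*

*Proof.* With $U=\sum u_\alpha\mathcal P_\alpha$, we have $u^\dagger G(\rho)u=\operatorname{tr}(\rho U^\dagger U)\in[0,|u|^2]$. The other claims follow from $\sum\mathcal P_\alpha^2=dI$ and $\sum\mathcal P_\alpha\otimes\mathcal P_\alpha=\mathrm{SWAP}$. ∎

Given $\rho_t=\rho$, both $a_t$ and $b_t$ have mean $x$ and second-moment matrix
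$$
(1-1/m)\,xx^T+G(\rho)/m\ \le\ \Gamma(\rho):=xx^T+G(\rho)/m. \tag{7}
$$
We write $G=\mathbb E\,G(\rho)$.

**Lemma 7.** *If $W$ is a vector of Hermitian operators that does not involve example $t$, then*
$$
\mathbb E\big[(a_t\cdot W-y_t)^2\mid\rho_t=\rho\big]\le\gamma^2+x^TC(W-w)x+\frac1m\operatorname{tr}\big(G(\rho)^TC(W)\big).
$$

*Proof.* By (7), the conditional expectation of $(a_t\cdot W)^2$ is at most $\operatorname{tr}(\Gamma(\rho)^TC(W))$. The remaining terms contribute at most $-2(x\cdot w)(x\cdot\mathbb EW)+(x\cdot w)^2+\gamma^2$. Adding these gives the claim. ∎

The same bound applies to the test state, with $(c,\operatorname{tr}(\mathcal O\sigma),M,0)$ in place of $(a_t,y_t,m,\gamma)$.

## SM2. Proof of Proposition 2

Set $P=I-\eta\Sigma$ and $\kappa=20\nu$. Condition (5), together with $k/m\le D\nu$, gives
$$
\eta\Big(1+\frac km\Big)\le\frac1{40},\qquad \eta\kappa D\le\frac14,\qquad \frac{\eta^2n\kappa k}{m}\le\frac14. \tag{8}
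$$
In particular $0\le P\le I$. Thus $0\le F\le I$ and $F\le\Sigma/\lambda$. Since $\operatorname{tr}\Sigma\le1$, we obtain $\operatorname{tr}F\le\min\{d^2,1/\lambda\}$. Lemma 6 gives $\operatorname{tr}(FG(\rho))\le\min\{d,\operatorname{tr}F\}$. This proves the last sentence of the proposition.

### SM2.1. Propagation of noise

For $t\le n$,
$$
\Lambda_t:=\eta\sum_{l=0}^{t-1}P^l\Sigma P^l\le F,\qquad \operatorname{tr}(F\Gamma(\rho))\le1+k/m. \tag{9}
$$
For $l\le n$, write $P^l=I-F_l$ with $0\le F_l\le F$. By (6) and the triangle inequality,
$$
\big\|(G(\rho')^T)^{1/2}P^lG(\rho)^{1/2}\big\|_2\le1+\sqrt{\operatorname{tr}(F_l^2G(\rho))}\le1+\sqrt k .
$$
Consequently, for all $\rho,\rho'$,
$$
\operatorname{tr}\big(G(\rho')^TP^lG(\rho)P^l\big)\le4k,\qquad \operatorname{tr}\big(G(\rho')^TP^l\Gamma(\rho)P^l\big)\le1+\frac{4k}m. \tag{10}
$$

### SM2.2. A deterministic majorant

Define positive matrices by $B_0=ww^T$ and
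$$
V_t=\mathbb E_\rho\big[(x^TB_{t-1}x)\,\Gamma(\rho)\big],\qquad B_t=PB_{t-1}P+\eta^2\big(\kappa G/m+V_t\big).
$$
Each $V_t$ is a positive combination of matrices $\Gamma(\rho)$, with total weight $\operatorname{tr}(\Sigma B_{t-1})$. Let $\Theta=\sum_{t=0}^{n-1}\operatorname{tr}(\Sigma B_t)$ be the sum of these weights.

**Lemma 8.** *We have $\Theta\le2/\eta$, and $\operatorname{tr}(G(\rho)^TB_t)\le3$ for all $\rho$ and $t\le n$.*

*Proof.* Unrolling the recursion gives
$$B_t=P^tww^TP^t+\eta^2\sum_{j=1}^tP^{t-j}(\kappa G/m+V_j)P^{t-j}.$$
Pair this with $\Sigma$ and sum over $t<n$. By (9) and (8),
$$
\Theta\le\frac1\eta+\frac{\eta n\kappa k}m+\eta\Big(1+\frac km\Big)\Theta\le\frac5{4\eta}+\frac\Theta{40},
$$
so $\Theta\le2/\eta$. Pairing instead with $G(\rho)^T$ and using (10),
$$
\operatorname{tr}(G(\rho)^TB_t)\le1+\frac{4\eta^2n\kappa k}m+\eta^2\Big(1+\frac{4k}m\Big)\Theta\le1+1+\frac15 .\qquad∎
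$$

### SM2.3. Second moments of the iterates

Put $\Delta_t=W_t-w$ and $\zeta_t=b_tr_t-\Sigma\Delta_{t-1}$. Then
$$\Delta_t=P\Delta_{t-1}-\eta\zeta_t. \tag{11}$$
The two groups of copies are independent given $\rho_t$. Averaging $b_tr_t$ over example $t$ alone therefore gives $\Sigma\Delta_{t-1}$.

It follows that $\mathbb E[Z\zeta_{t,\alpha}]=\mathbb E[\zeta_{t,\alpha}Z]=0$ for every operator $Z$ involving only earlier examples. Since $b_t$ and $r_t$ act on different registers, we obtain
$$
C(\Delta_t)=PC(\Delta_{t-1})P+\eta^2C(\zeta_t),\qquad C(\zeta_t)\le C(b_tr_t)\le\mathbb E_\rho\big[\mathbb E[r_t^2\mid\rho]\,\Gamma(\rho)\big]. \tag{12}
$$

We show by induction that
$$C(\Delta_t)\le\eta\kappa\Lambda_t+B_t. \tag{13}$$
This holds with equality at $t=0$. Suppose it holds at $t-1$. Lemma 8 and (8)–(9) give, for every $\rho$,
$$
\operatorname{tr}\big(G(\rho)^TC(W_{t-1})\big)\le2+2(\eta\kappa k+3)\le10. \tag{14}
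$$
Lemma 7 then yields
$$
\mathbb E[r_t^2\mid\rho]\le\nu+\eta\kappa+x^TB_{t-1}x+10\nu\le\kappa+x^TB_{t-1}x. \tag{15}
$$
By (12),
$$C(\zeta_t)\le\kappa\Sigma+\kappa G/m+V_t. \tag{16}$$
Since $\Lambda_t=P\Lambda_{t-1}P+\eta\Sigma$, this proves (13) at $t$. Thus (14)–(16) hold for $1\le t\le n$.

### SM2.4. Averaging

Let $S_j=\eta\sum_{l=0}^{j-1}P^l$. Summing (11) gives
$$
\overline W-w=-\lambda S_nw-\frac1n\sum_{j=1}^{n-1}S_{n-j}\zeta_j .
$$
For $j\le n$, we have $S_j\le I/\lambda$ and $S_j\Sigma=I-P^j\le F$, and all these matrices commute. Hence $S_j\Sigma S_j\le F/\lambda$ and $\operatorname{tr}(S_j\Sigma S_j\Sigma)\le D$.

Cross terms vanish as in SM2.3. By (16), Lemma 8 and (8),
$$
\operatorname{tr}\big(\Sigma\,C(\overline W-w)\big)\le\lambda+\frac{\kappa D}n+\frac{\kappa k}{mn\lambda}+\frac{(1+k/m)\Theta}{n^2\lambda}\le\lambda\Big(1+\frac14+\frac14+\frac1{20}\Big).
$$
Convexity and (14) give $\operatorname{tr}(G^TC(\overline W))\le10$. Applying Lemma 7 to the test state,
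$$
\mathbb E\big(X-\operatorname{tr}(\mathcal O\sigma)\big)^2\le2\lambda+10/M. \tag{17}
$$
The left side is the mean-squared error of the spectral measurement of $X$. This proves Proposition 2. ∎

*Choice of parameters —* Take $\nu=\max\{\gamma^2,1/m\}$, the general values of $D$ and $k$, and
$$
\lambda=80\left(\frac1n+\min\Big\{\frac{d^2\nu}n,\sqrt{\frac\nu n}\Big\}+\min\Big\{\sqrt{\frac{d\nu}{mn}},\Big(\frac\nu{mn}\Big)^{1/3}\Big\}\right). \tag{18}
$$
Since $\nu\le3s^2$ and $1/m\le3/N$, we have $\lambda=O(\Phi)$. If $\lambda\le1$, condition (5) holds. Otherwise the constant prediction $0$, whose error is at most one, is sufficient. Using this constant prediction also when $\Phi>1$ proves the upper bound of Theorem 1 for $Q=1$.

## SM3. Proof of Theorem 3

Use the parameters (18), and assume $\lambda\le1$. Let $\mathcal H$ be the space of all data registers.

*A linear system of swaps —* Define $K_{tj}=a_t\cdot b_j$ for $j<t$, and $K_{tj}=0$ otherwise. Each nonzero entry is an average of swaps. The operator $T=I+\eta K$ on $\mathbb C^n\otimes\mathcal H$ is triangular and invertible.

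Let $U,Y:\mathcal H\to\mathbb C^n\otimes\mathcal H$ be the columns with entries
$$U_j=\eta(1-j/n)\,c\cdot b_j,\qquad Y_j=y_jI .$$
Recursion (4) says that the column of residuals is $r=-T^{-1}Y$. It follows that
$$X=U^\dagger T^{-1}Y=\sum_jy_jX_j ,$$
where the $X_j$ do not depend on the labels. They are Hermitian, because $X$ is Hermitian for all real labels. The column $(T^\dagger)^{-1}U$ therefore has entries $X_j$.

*Two norm bounds —* By (15), Lemma 8 and (8),
$$\sum_t\mathbb E\,r_t^2\le n\kappa+\Theta\le3n^2. \tag{19}$$
Next, apply (17) to an auxiliary instance with the same states, $\mathcal O=0$, and independent uniformly random labels $\pm\sqrt\nu$. The hypotheses of Proposition 2 still hold, and $\mathbb EX^2=\nu\sum_j\mathbb EX_j^2$. Hence
$$\sum_j\mathbb EX_j^2\le12/\nu\le12N. \tag{20}$$
The left side does not involve the labels, so (20) also holds for the original instance.

*The Hamiltonian —* Put $L^2=n(3n^2+12N)$. On $\mathcal H\oplus(\mathbb C^n\otimes\mathcal H)\oplus(\mathbb C^n\otimes\mathcal H)$, define
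$$
H=\frac12\begin{pmatrix}0&LU^\dagger&LY^\dagger\\ LU&0&-L^2T^\dagger\\ LY&-L^2T&0\end{pmatrix}.
$$
The learner places the data in the first summand, measures $H$, and clips the result to $[-1,1]$.

Fix the classical draws. Let $\Psi$ be a purification of the data and $o=\operatorname{tr}(\mathcal O\sigma)$. Set
$$
\Xi_0=(\Psi,0,0),\qquad \Xi_1=L^{-1}\big(0,\ T^{-1}Y\Psi,\ (T^\dagger)^{-1}U\Psi\big).
$$
Direct multiplication gives
$$H(\Xi_0+\Xi_1)=(X\Psi,0,0).$$
By (19) and (20), $\mathbb E\|\Xi_1\|^2\le1/n$.

The function $f(h)=\operatorname{clip}(h)-o$ satisfies $|f(h)|\le\min\{2,|h-o|\}$, since $|o|\le1$. Therefore
$$
\|f(H)\Xi_0\|\le\|(H-o)(\Xi_0+\Xi_1)\|+2\|\Xi_1\|\le\|(X-o)\Psi\|+3\|\Xi_1\| .
$$
By (17), the mean-squared error $\mathbb E\|f(H)\Xi_0\|^2$ is at most $4\lambda+20/M+18/n$.

*Gate count —* The Hamiltonian acts on the data and on one register of dimension $2n+1$. It is a real combination of $\operatorname{poly}(n,N,M)$ terms
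$$(|i\rangle\langle j|+|j\rangle\langle i|)\otimes S,$$
where $S$ is a swap or the identity. Its coefficients are bounded by a polynomial in $n$, $N$ and $1+\max|y_t|$.

Each term can be exponentiated with two controlled swaps and gates on the auxiliary register. Product-formula simulation and phase estimation [12] then measure $H$ to accuracy $1/n$, with failure probability $1/n$, using the stated number of gates. After clipping, these inaccuracies add $O(1/n)$ to the error. ∎

## SM4. Any number of test states

This step adapts known arguments. It uses the factor-two bound for the pretty good measurement of Mishra, Lami and Wilde [13], combined with the minimax theorem as in Grewal *et al.* [14, Sec. 2.4].

*The factor-two bound —* Let $\tau_\theta$ be finite-dimensional states with prior $\pi$, and put $\tau=\mathbb E\tau_\theta$. The pretty good measurement $\tau^{-1/2}\tau_{\theta'}\tau^{-1/2}\pi(d\theta')$ returns a guess $\theta'$. Inverses are taken on the support of $\tau$.

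For a bounded real function $f$, set $\tau_f=\mathbb E[f(\theta)\tau_\theta]$. Both $\theta$ and $\theta'$ have law $\pi$, so
$$\mathbb E(f(\theta')-f(\theta))^2=2\big(\mathbb Ef^2-\|\tau^{-1/4}\tau_f\tau^{-1/4}\|_2^2\big).$$

For any real-valued POVM with first-moment operator $A$, the second-moment operator is at least $A^2$. Its error is thus at least $\mathbb Ef^2-2\operatorname{tr}(\tau_fA)+\operatorname{tr}(\tau A^2)$. Use $\operatorname{tr}(\tau A^2)\ge\|\tau^{1/4}A\tau^{1/4}\|_2^2$ and complete the square. The result is at least half the displayed value. One measurement is therefore within a factor two of optimal for every $f$.

*Application —* Add independent Gaussian noise of variance $1/N$ to each label. This at most doubles $s^2$, and gives the data an integrable operator-valued density in the label vector.

Fix a finitely supported prior on instances. Let $\theta$ consist of the instance and all $Q$ test states. Conditionally on the labels, apply the pretty good measurement for $\theta$ and report the $Q$ target values of $\theta'$. For each $q$, compare with the learner of SM2 applied to $\sigma_q$ alone. The Bayes error is $O(\Phi)$, and rounding the outputs to a grid of spacing $1/n$ in $[-1,1]$ adds $O(1/n)$.

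Learners with outputs on this grid form a convex, weak-$*$ compact set of bounded matrix-valued functions of the labels. The error on each instance is bounded, affine and weak-$*$ continuous on this set. The minimax theorem [15] allows infimum and supremum to be exchanged for a separately continuous, biaffine function on a product of convex sets, one of them compact. Hence a single learner has error $O(\Phi)$ on every instance. This completes the upper bound of Theorem 1. ∎

## SM5. Lower bounds

It suffices to bound $R_Q$ below by a constant times each term of (2), truncated at one.

We use the van Trees inequality [16]. In a regular one-parameter model with Fisher information at most $I_1$, and for a $C^1$ prior that vanishes at the ends of its interval and has Fisher information $I_0$, every estimator has Bayes mean-squared error at least $1/(I_0+I_1)$. The density
$$h_\delta(u)=\delta^{-1}\cos^2\big(\pi u/(2\delta)\big),\qquad |u|\le\delta,$$
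has $I_0=\pi^2/\delta^2$.

### SM5.1. Reduction to a noisy scalar observation

Write $\mathbb C^d=\mathbb C^{d-2}\oplus\operatorname{span}\{|{\uparrow}\rangle,|{\downarrow}\rangle\}$. Let $\chi\in\mathbb C^{d-2}$ be a random unit vector with a known law. Independently draw $u\sim h_{1/8}$ and uniform phases $\phi,\phi'$. The input state is
$$
\psi=\tfrac1{\sqrt2}\,\chi+e^{i\phi}\sqrt{\tfrac14+u}\;|{\uparrow}\rangle+e^{i\phi'}\sqrt{\tfrac14-u}\;|{\downarrow}\rangle. \tag{21}
$$
The labels below do not depend on the phases.

The phase average of $N$ copies of $\psi$ can be prepared from $\chi^{\otimes N}$ and $N$ coin flips of bias $\frac12+2u$. Indeed, averaging removes the coherences between different occupation numbers of the three components. To prepare the resulting mixture, draw $N_0\sim\operatorname{Bin}(N,\frac12)$ and keep $N_0$ copies of $\chi$. Use $N-N_0$ coins to set the numbers of $\uparrow$ and $\downarrow$. Then apply the isometry that superposes all placements of these symbols among the $N$ registers.

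Let $\mathcal O'$ be an unknown observable on $\mathbb C^{d-2}$ with $\operatorname{tr}\mathcal O'^2\le\frac12$, and put $z=\frac12\langle\chi|\mathcal O'|\chi\rangle$.

- If $\gamma^2\ge1/N$, take $\mathcal O=\mathcal O'$ and $y\sim\mathcal N(z,\gamma^2)$. Set $\omega=y$. Its Fisher information about $z$ is $1/\gamma^2$.
- If $\gamma^2<1/N$, take $\mathcal O=\mathcal O'+\frac12(|{\uparrow}\rangle\langle{\uparrow}|-|{\downarrow}\rangle\langle{\downarrow}|)$, with exact label $y=z+u$. Let $\omega$ consist of $y$ and the coins. Its Fisher information about $z$ is at most $64\pi^2+64N/3$.

Both constructions satisfy (1). In both, a training example can be simulated from $\chi^{\otimes N}$ and $\omega$. The density $p(\omega\mid z)$ is $C^1$ in $z$, with Fisher information at most
$$J=1400/s^2 .$$

The test states are independent of $\mathcal O'$, and we reveal their descriptions to the learner. It remains to bound the error in predicting $z$ at one known test vector $\chi_*$. The resulting bounds hold for every $M$ and $Q$.

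### SM5.2. The cube-root term

**Lemma 9.** *For every integer $3\le k\le d-3$,*
$$R_Q\ge\frac1{96}\min\Big\{\frac1k,\sqrt{\frac k{nNJ}}\Big\}.$$

*Proof.* Let $\lambda$ be half of this minimum, and set $\alpha^2=k\lambda\le\frac12$. For $\xi$ uniform on the real unit sphere $S^{k-1}$, take
$$
\chi_\xi=\sqrt{1-\alpha^2}\,|0\rangle+\alpha|\xi\rangle,\qquad \mathcal O'=\tfrac12\big(|0\rangle\langle v|+|v\rangle\langle0|\big).
$$
Here $|\xi\rangle=\sum_{j=1}^k\xi_j|j\rangle$, and the hidden vector $v$ has the uniform prior on $S^{k-1}$. Then $z=\beta\,v\cdot\xi$, where $\beta=\frac12\alpha\sqrt{1-\alpha^2}$ satisfies $\alpha^2/8\le\beta^2\le\alpha^2/4$.

Fix the test point $\xi_*$ and a learner, whose output we may clip to $[-1,1]$. Let $A=A(\omega_1,\dots,\omega_n)$ be the first-moment operator of its measurement on $\Psi=\bigotimes_i\chi_{\xi_i}^{\otimes N}$. Define
$$
g(v)=\beta\,v\cdot\xi_*,\qquad \mu(v)=\mathbb E_v\langle\Psi|A|\Psi\rangle,\qquad r(v)=\mathbb E_v\|(A-g(v))\Psi\|^2 .
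$$
The learner's error at $v$ is at least $r(v)$, and $|\mu-g|\le\sqrt r$. We first show that $\mu$ varies slowly with $v$.

*Differentiating the likelihood —* Fix $v$ and a unit vector $e\perp v$, and put $A'=A-g(v)$. Let $\ell_i=\partial_z\log p(\omega_i\mid z_i)$. Subtracting a constant from $A$ does not change the derivative of $\mu$. Differentiation along the great circle towards $e$ thus gives
$$
\partial_e\mu(v)=\beta\sum_i\mathbb E_v\big[\ell_i\,(e\cdot\xi_i)\,\langle\Psi|A'|\Psi\rangle\big]. \tag{22}
$$

*Moving the derivative onto the states —* Choose a unit vector $f$ orthogonal to $v$ and $e$. Consider the rotation generator
$$\mathcal J=(f\cdot\xi)\,\partial_e-(e\cdot\xi)\,\partial_f ,$$
acting on functions of $\xi$. Its flow preserves the uniform measure. It also preserves $v\cdot\xi$, and hence the likelihood and the score.

Since $\mathcal J(f\cdot\xi)=-e\cdot\xi$, integration by parts in each $\xi_i$ turns (22) into
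$$
\partial_e\mu(v)=2\operatorname{Re}\mathbb E_v\langle\dot\Psi|A'|\Psi\rangle,\qquad \dot\Psi=\beta\sum_i\ell_i\,(f\cdot\xi_i)\,\mathcal J_i\Psi .
$$
The vector $\mathcal J\chi_\xi=\alpha\big((f\cdot\xi)|e\rangle-(e\cdot\xi)|f\rangle\big)$ is orthogonal to $\chi_\xi$. The $nN$ terms that the product rule produces in $\dot\Psi$ are therefore mutually orthogonal. Using $\mathbb E_v[\ell_i^2\mid\xi_i]\le J$,
$$
\mathbb E_v\|\dot\Psi\|^2\le nNJ\alpha^2\beta^2\,\mathbb E\big[(f\cdot\xi)^4+(f\cdot\xi)^2(e\cdot\xi)^2\big]=\frac{4nNJ\alpha^2\beta^2}{k(k+2)}\le nNJ\lambda^2\le\frac k4 .
$$
By Cauchy–Schwarz, the spherical gradient satisfies
$$|\nabla\mu(v)|\le\sqrt{k\,r(v)}. \tag{23}$$

*Averaging over the hidden vector —* Write $\langle\cdot\rangle$ for the average over $v$. The function $g$ is an eigenfunction of the spherical Laplacian with eigenvalue $-(k-1)$. Hence
$$\langle|\nabla g|^2\rangle=(k-1)\langle g^2\rangle=\beta^2(1-1/k).$$
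Green's identity and (23) give
$$
\langle|\nabla g|^2\rangle=\langle\nabla g\cdot\nabla\mu\rangle+(k-1)\langle g(g-\mu)\rangle\le2\sqrt{k\,\langle r\rangle\,\langle|\nabla g|^2\rangle}.
$$
Thus $\langle r\rangle\ge\beta^2(1-1/k)/(4k)\ge\lambda/48$, for every $\xi_*$. ∎

Choose $k=\lceil(nNJ)^{1/3}\rceil$, moved to the nearest endpoint of $[3,d-3]$ if it lies outside. Lemma 9 then gives a constant times
$$\min\Big\{1,\ \Big(\frac{s^2}{nN}\Big)^{1/3},\ \Big(\frac{ds^2}{nN}\Big)^{1/2}\Big\}.$$

### SM5.3. The remaining terms

*Third term —* Select $D\le\binom{d-2}2$ pairs $\{i,j\}$ of basis vectors. Let $\chi=(|i\rangle+|j\rangle)/\sqrt2$ for a uniformly random selected pair, and reveal the pair to the learner. Take
$$\mathcal O'=\sum_{\{i,j\}}2z_{ij}\big(|i\rangle\langle j|+|j\rangle\langle i|\big),$$
with independent $z_{ij}\sim h_\delta$ and $\delta=1/(4\sqrt D)$. Then $\operatorname{tr}\mathcal O'^2\le\frac12$, and $z=z_{ij}$ on the pair $\{i,j\}$.

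Even if all other coefficients are revealed, the data have Fisher information at most $nJ/D$ about the coefficient of the test pair. Van Trees gives
$$R_Q\ge\big(16\pi^2D+nJ/D\big)^{-1}.$$
Take the admissible $D$ nearest to $\sqrt{nJ}$. Since $\binom{d-2}2\ge d^2/6$, this gives a constant times $\min\{1,s/\sqrt n,d^2s^2/n\}$.

*Second term —* Let the state be $|1\rangle$ with probability $1/(2n)$ and $|0\rangle$ otherwise. Take $\mathcal O=\pm|1\rangle\langle1|$ with a random sign and exact labels. With probability at least $1/(4n)$, a given test state is $|1\rangle$ and no training state is. The data then carry no information about the sign, so $R_Q\ge1/(4n)$.

*First term —* Use (21) with $\chi$ fixed, $\mathcal O=\frac12(|{\uparrow}\rangle\langle{\uparrow}|-|{\downarrow}\rangle\langle{\downarrow}|)$, and exact labels. The target for a test state is its own parameter $u$. Its copies can be simulated from $M$ coins, and all other data are independent of $u$. Van Trees gives $R_Q\ge(64\pi^2+64M/3)^{-1}$.

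All four constructions use known ensembles of pure states. This completes the proof of Theorem 1. ∎

## SM6. Commuting ensembles and classical readouts

*Proof of Theorem 4.* Suppose all states are diagonal in a basis $(|j\rangle)$. Let $\Pi$ project onto the span of the coordinate vectors of the operators $|j\rangle\langle j|$. The range of $\Sigma$ lies in this span, so $F\le\Pi$ and
$$\operatorname{tr}(FG(\rho))\le\sum_j\langle j|\rho|j\rangle=1 .$$
Apply Proposition 2 with $k=1$, $D=1/\lambda$, $\nu=\max\{\gamma^2,1/m\}$ and $\lambda=80(1/n+\sqrt{\nu/n})$. If $\lambda>1$, predict zero. The observable $X$ is built from swaps, so the basis is not needed. SM4 extends the bound to every $Q$.

For the lower bound, repeat SM5.3 with the state (21) replaced by its phase average. In the first construction, use a uniformly random basis vector $\chi=|j\rangle$, $1\le j\le D$, and $\mathcal O'=\sum_j2z_j|j\rangle\langle j|$. All states are now diagonal, and their copies can still be simulated from $\chi$ and the coins. The same estimates hold, with $D$ unrestricted once we maximize over $d$. ∎

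*Proof of Proposition 5.* Let $\psi$ be Haar-random in $|0\rangle^\perp\cong\mathbb C^{d-1}$. Use the equiprobable states $\chi_\pm=(|0\rangle\pm\psi)/\sqrt2$ and the observable $\mathcal O=\frac12(|0\rangle\langle\psi|+|\psi\rangle\langle0|)$. The exact labels are $\pm\frac12$.

Let $\varepsilon$ be the Bayes error of a readout learner, and let $A$ be the first-moment operator of its readout. Its error on $\chi_\pm$ is at least the squared bias. It is also at least $\|(A\mp\frac12)\chi_\pm\|^2/M$. These two facts give
$$
\varepsilon\ge\mathbb E\big(\operatorname{Re}\langle0|A|\psi\rangle-\tfrac12\big)^2,\qquad \mathbb E\|A|0\rangle\|^2\le\sum_\pm\mathbb E\|A\chi_\pm\|^2\le4M\varepsilon+1. \tag{24}
$$

Refine the training measurement to rank one. Given the labels, each outcome has an amplitude that is a holomorphic polynomial in $\psi$ of degree at most $nN$. On the unit sphere of $\mathbb C^{d-1}$, the monomials $\psi^{\mathbf j}$ are orthogonal, with squared norms
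$$\frac{(d-2)!\;\mathbf j!}{(d-2+|\mathbf j|)!}.$$
Multiplying such a polynomial by one coordinate therefore multiplies its squared norm by at most $(nN+1)/(d-1)$.

For each outcome, align that coordinate with the projection of $A|0\rangle$ onto $|0\rangle^\perp$. Averaging over outcomes yields
$$\mathbb E|\langle0|A|\psi\rangle|^2\le\frac{nN+1}{d-1}\,\mathbb E\|A|0\rangle\|^2 .$$
If $\varepsilon\le1/16$, the first inequality in (24) forces the left side to be at least $1/16$. The second then gives $d-1\le4(nN+1)(M+4)$. ∎
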